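# Filter design under phase constraints with prescribed numbers of poles and zeros: a resultant barrier approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the design of a stable minimum phase filter with $k$ zeros and $l$ poles whose unwrapped phase lies between given bounds on several frequency intervals. The bounds are at most $\pi$ apart, and each is a constant plus the phase of a given polynomial. The known Linear Matrix Inequality (LMI) formulation controls only $k+l$ and the phase modulo $2\pi$. With $k$, $l$ and the number of turns prescribed, the problem is not convex. We prove that it can nevertheless be solved globally, without gridding. For any $\varepsilon$ below the scale of the data, our algorithm either returns a solution or establishes that none has margin $\varepsilon$ in phase and root location. It uses a number of exact real operations, including polynomial root extractions, that is polynomial in the degrees, the number of intervals and $\log(1/\varepsilon)$. The method adds the logarithm of one resultant to the LMI barrier. This term is not concave, but an identity involving Hankel singular values shows that every critical point of the sum is a nondegenerate local maximum. A critical point also certifies that no pole-zero pair can be saved. We apply the result to low order lead-lag networks and to minimax stable all-pass design.

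**Keywords** Filter design, phase constraints, all-pass filters, resultant, interior point methods.

## 1 Introduction

### 1.1 Interest of the problem

Lead-lag networks and all-pass equalizers are specified by their phase. The numbers of poles and zeros matter separately: a network must be proper, and the denominator of an all-pass filter must have all its roots on the left. Full turns matter too, since they determine delays and Nyquist encirclements.

Rossignol, Scorletti and Fromion [13] observed that phase bounds on $F=N/D$ are linear in $P(s)=N(s)D(-s)$, and obtained a finite LMI problem. Their LMI bounds $\deg N+\deg D$. The division of the roots into poles and zeros is known only afterwards, and they remark that the filter can come out improper. The LMI also sees the phase only modulo $2\pi$.

We ask whether the problem remains tractable when the numbers of zeros, poles and turns are all prescribed.

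### 1.2 Review of earlier methods

LMIs describe frequency interval constraints exactly [8, 10, 13], but they do not locate the roots of $P$. In recursive filter design with phase specifications, stability is usually imposed within a local search [6] or through a convex subset of the stability domain [2, 7]. Failure of such a method does not prove infeasibility.

Minimal degree phase interpolation is studied in [4, 14], with phases given modulo $2\pi$. Bogatyrev [1] splits multiband magnitude problems into topological classes indexed by the transition bands.

Two neighbouring problems are NP-hard: finding a Hurwitz polynomial in an affine family over a box [9], and scalar $H_\infty$ approximation of prescribed order [3]. To our knowledge, no polynomial bound was known for our problem, even for constant bounds at finitely many frequencies.

### 1.3 Approach and contributions

We keep the variable $P$ of [13] and add $\log|\mathrm{Res}(P(s),P(-s))|$ to the LMI barrier. This prevents roots from crossing the imaginary axis. We obtain three results.

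1. At any point, one can either increase the barrier by an inverse polynomial amount or establish that it has a critical point (Theorem 3.1).
2. A critical point proves that no filter with the same relative degree and lower order meets the constraints (Theorem 3.2).
3. For bounds at most $\pi$ apart, the design problem is solved up to a margin $\varepsilon$ in polynomially many operations (Theorem 4.1).

The main new ingredient is the identity (5). The Gram matrix barrier is Nesterov's [10], and the Hankel singular value bound is taken from Glover [5]. The zero counting in Theorem 3.2 is in the spirit of Rice's varisolvent families [12].

### 1.4 Outline

Section 2 states the problem. Section 3 studies the barrier, Section 4 gives the algorithm, and Section 5 gives two applications. The main proofs are in the appendices.

### 1.5 Notations

We write $f^\sim(s)=f(-s)$. A real polynomial $P$ is *regular* if it has no root on the imaginary axis. It has *type* $(k,l)$ if $k$ roots lie on the left and $l$ on the right. Its *phase* $\varphi_P(\omega)$ is the continuous argument of $P(j\omega)/P(0)$ that vanishes at $\omega=0$. Thus $\varphi_P(\infty)=(k-l)\pi/2$.

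A filter of type $(k,l)$ is $F=N/D$, with $N,D$ real Hurwitz polynomials of degrees $k,l$, not necessarily coprime, and $F(0)>0$. Its phase is $\varphi_{ND^\sim}$. Every regular polynomial is a multiple of some $ND^\sim$, so we work with polynomials.

A *Gram matrix* of a polynomial $p(u)$ of degree at most $2e$ is a symmetric $G$ with $p=v^TGv$, where $v=(1,u,\dots,u^e)^T$. If $p\ge0$ on $\mathbf R$, spectral factorization gives one with $G\succeq0$.

An *operation* is an exact arithmetic operation or comparison of real numbers, a trigonometric evaluation, or the extraction of the roots of a polynomial. All degrees will be polynomially bounded. We do not analyse rounding errors.

## 2 Problem statement

### 2.1 Design under unwrapped phase constraints

A *mask* consists of closed intervals $\Omega_1,\dots,\Omega_m\subset[0,\infty)$, called bands, and of bounds
$$\alpha_i=\alpha_i^0+\varphi_{A_i},\qquad \beta_i=\beta_i^0+\varphi_{B_i},\qquad \alpha_i<\beta_i\le\alpha_i+\pi\ \text{ on }\Omega_i .$$
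Here $\alpha_i^0,\beta_i^0$ are real constants and $A_i,B_i$ are regular polynomials of degree at most $n_r$. Constant bounds correspond to $A_i=B_i=1$. Bands may overlap, be unbounded, or be single points.

**Problem formulation** *Given a mask and $(k,l)$, find a regular polynomial $P$ of type $(k,l)$ that* fits *the mask:*
$$\alpha_i(\omega)<\varphi_P(\omega)<\beta_i(\omega)\qquad(\omega\in\Omega_i,\ 1\le i\le m).\tag{1}$$

A number $\varepsilon\in(0,1/4]$ is *adapted* to the mask if the following hold:

- all finite band endpoints are at most $1/\varepsilon$;
- distinct numbers among these endpoints and $0$ differ by at least $\varepsilon$;
- all roots of the $A_i,B_i$ satisfy

$$|\mathrm{Re}\,\sigma|\ge\varepsilon,\qquad|\sigma|\le1/\varepsilon.\tag{2}$$

Every small $\varepsilon$ is adapted. A solution is *$\varepsilon$-robust* if its roots satisfy (2) and $\alpha_i+\varepsilon\le\varphi_P\le\beta_i-\varepsilon$ on each $\Omega_i$. If the bands are bounded, every solution is $\varepsilon$-robust for small $\varepsilon$.

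### 2.2 What the LMI leaves out

A constant polynomial satisfies the LMI for the mask $350^\circ<\varphi<370^\circ$ on $[1,2]$, whereas (1) requires at least four zeros.

Prescribing the type also destroys convexity. The Hurwitz polynomials $s^3+s^2+s+\frac12$ and $s^3+5s^2+5s+24$ both fit $|\varphi|<\pi/2$ on $[0,\frac12]$. Their midpoint has type $(1,2)$.

## 3 The resultant barrier

### 3.1 Finite dimensional formulation

In this section the mask includes a band $\Omega_0=[\omega_h,\infty)$ with bounds $(k-l)\pi/2\pm w$, where $0<w\le\pi/4$. A monic polynomial of degree $d\ge1$ that fits it has type $(k+b,l+b)$, where $d=k+l+2b$. The sign $\varsigma$ of $P(0)$ is therefore determined by $d$.

For a real polynomial $Q$ of degree at most $d$, the two bounds of a band give two real polynomials in $\omega$:
$$\varsigma\,\mathrm{Im}\Big(e^{-j\alpha_i^0}Q(j\omega)\frac{A_i(-j\omega)}{A_i(0)}\Big),\qquad-\varsigma\,\mathrm{Im}\Big(e^{-j\beta_i^0}Q(j\omega)\frac{B_i(-j\omega)}{B_i(0)}\Big).$$
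If $Q$ is regular and $Q(0)$ has sign $\varsigma$, they equal
$$|Q|\,|A_i/A_i(0)|\sin(\varphi_Q-\alpha_i),\qquad|Q|\,|B_i/B_i(0)|\sin(\beta_i-\varphi_Q).\tag{3}$$

Let $e=d+\deg A_i$, respectively $e=d+\deg B_i$. On a band $[\underline\omega,\overline\omega]$, substitute $\omega=(\underline\omega+\overline\omega u^2)/(1+u^2)$ and multiply by $(1+u^2)^e$. On a band $[\underline\omega,\infty)$, substitute $\omega=\underline\omega+u^2$. Each bound $c$ thus gives a polynomial $\mathcal L_cQ$ in $u$, of degree at most $2e$ and linear in $Q$. Its Gram matrices have size $n_c=e+1$.

Consider the affine space of points $z=(P,(G_c))$, where $P$ is monic of degree $d$ and $G_c$ is a Gram matrix of $\mathcal L_cP$. Put
$$R(P)=\mathrm{Res}(P,P^\sim)=\pm\prod_{P(\sigma)=P(\sigma')=0}(\sigma+\sigma').$$
Let $\mathcal D$ be the set where $P$ fits the mask, $R(P)\ne0$ and all $G_c\succ0$. The barrier is
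$$\Psi(z)=\log|R(P)|+\sum_c\log\det G_c .$$

A path that starts in $\mathcal D$ stays there as long as $R$ and the $\det G_c$ do not vanish. Indeed, $P$ stays regular, and by (3) its phase cannot reach a bound.

A *direction* is $\zeta=(Q,(\Delta_c))$, with $\deg Q<d$ and $\Delta_c$ a Gram matrix of $\mathcal L_cQ$. Write
$$R(P+tQ)=R(P)\prod_{i=1}^{2d}(1+t\lambda_i),\qquad S_1(Q)=\sum\lambda_i,\qquad S_2(Q)=\sum\lambda_i^2 .$$
We call the $\lambda_i$ the eigenvalues of $Q$. Together with the eigenvalues of the $G_c^{-1}\Delta_c$, they form $\nu=2d+\sum n_c$ numbers $\mu_i$, and
$$\Psi(z+t\zeta)-\Psi(z)=\sum\log|1+t\mu_i|.\tag{4}$$

The derivative of $\Psi$ is $\Psi'(\zeta)=\sum\mu_i$, and minus its Hessian is $H(\zeta)=\sum\mu_i^2$. Put $\rho(\zeta)=\max|\mu_i|$. The two polynomials $\mathcal L_cQ$ of $\Omega_0$ determine $Q$, so $\rho(\zeta)>0$ for $\zeta\neq0$.

### 3.2 Curvature of the resultant

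The $\lambda_i$ can be nonreal, so $S_2$ can be negative. The next lemma compensates for this by a first derivative in another direction.

**Lemma 3.1** *Let $P$ be real and monic of degree $d$, with $R(P)\ne0$, and let $Q$ be real with $\deg Q<d$. Polynomially many operations yield a real, stable, strictly proper transfer function $X$ such that*
$$Q^\sharp=XX^\sim P-(X+X^\sim)Q$$
*is a polynomial of degree less than $d$ and, with $M=\|X\|_\infty$:*

*(i) every nonreal eigenvalue of $Q$ has modulus at most $M$;*

*(ii) $S_1(Q^\sharp)+S_2(Q)\ge M^2/(2d)$;*

*(iii) every eigenvalue of $Q^\sharp$ has modulus at most $M^2+2M\max|\lambda_i|$.*

**Proof** Appendix A.

**Interpretation** Generically, the nonzero $\lambda_i$ are the values of $Q/P$ at the roots $\sigma_i$ of $QP^\sim-Q^\sim P$. The function $X$ interpolates these values in the right half plane. If $x(t)$ is its impulse response, then
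$$S_1(Q^\sharp)+S_2(Q)=\sum_{\mathrm{Re}\,\sigma_i=0}|X(\sigma_i)-\lambda_i|^2+2\int_0^\infty t\,x(t)^2\,dt.\tag{5}$$
The same $Q^\sharp$ completes a square in every phase constraint. With $p=\mathcal L_cP$ and $q=\mathcal L_cQ$,
$$\mathcal L_cQ^\sharp=|X(j\omega)|^2p-2\,\mathrm{Re}X(j\omega)\,q,\qquad \mathcal L_cQ^\sharp+\frac{q^2}{p}=p\,\Big|X(j\omega)-\frac qp\Big|^2\ge0.\tag{6}$$
At a critical point the derivative along $Q^\sharp$ vanishes, and only the squares remain. Relation (6) holds because each constraint involves one frequency at a time. The general affine constraints of [9] lack this property.

### 3.3 Ascent and optimality

**Theorem 3.1** *(i) Given $z\in\mathcal D$, a number of operations polynomial in $\nu$ either establishes that $\Psi$ has a critical point in $\mathcal D$, or produces $z'\in\mathcal D$ with*
$$\Psi(z')\ge\Psi(z)+(10\nu)^{-11},\qquad G_c'\preceq2G_c\ \text{ for all }c.$$
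*(ii) At every critical point, $H(\zeta)\ge\rho(\zeta)^2/(64d^2)$ for all $\zeta$. In particular, the point is a nondegenerate local maximum.*

**Proof** Appendix B.

**Theorem 3.2** *If $\Psi$ has a critical point in $\mathcal D$, then no regular polynomial of degree less than $d$ fits the mask, $\Omega_0$ included.*

**Proof** Appendix C.

## 4 Design with prescribed numbers of poles and zeros

**Theorem 4.1** *Let a mask as in Section 2.1, an adapted $\varepsilon$ and a type $(k,l)$ be given, with $n=k+l\ge1$. There is a deterministic algorithm that uses a number of operations polynomial in $n$, $m$, $n_r$ and $\log(1/\varepsilon)$, and either*

*(i) returns a stable minimum phase filter of type $(k,l)$ satisfying (1), or*

*(ii) correctly declares that no $\varepsilon$-robust solution of type $(k,l)$ exists.*

**Proof** Appendix D.

**Computation** The algorithm has four steps.

1. Add the band $\Omega_0$, tighten the mask slightly, and solve the LMI problem with phases modulo $2\pi$.
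2. Correct the turns by second order factors placed between the bands. The result fits the mask, but its degree may be too high.
3. Increase $\Psi$ by Theorem 3.1. While $d>n$ and a robust solution exists, Theorem 3.2 excludes critical points, so some root becomes very large.
4. Delete the very large roots. The band $\Omega_0$ forces half of them to be poles and half to be zeros. Return to step 3 if the degree still exceeds $n$.

**Remark** The returned filter satisfies (1) at every frequency of every band. It need not itself be $\varepsilon$-robust.

## 5 Applications

### 5.1 Proper lead-lag networks of low order

**Corollary 5.1** *Let $\varepsilon$ be adapted. Suppose that a proper $\varepsilon$-robust solution exists, and let $n_\varepsilon$ be the least order of one. Then a proper solution of order at most $n_\varepsilon$ can be found in a number of operations polynomial in $n_\varepsilon$, $m$, $n_r$ and $\log(1/\varepsilon)$.*

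**Proof** Test $F=1$. Then apply Theorem 4.1 for $l=1,2,\dots$ and all $k\le l$, until it returns a filter. ∎

For a feasible mask with bounded bands, $n_\varepsilon$ is the true minimal order for all small $\varepsilon$.

### 5.2 Minimax design of stable all-pass filters

The all-pass filter $D^\sim/D$ is stable when $D$ has type $(n,0)$, and its phase is $-2\varphi_D$. Take targets $\theta_i=\theta_i^0-2\varphi_{A_i}$ on the bands, and put
$$\mathcal E(D)=\max_i\sup_{\Omega_i}|2\varphi_D+\theta_i|.$$
This covers arbitrary targets on finite frequency sets. After the bilinear transformation, it also covers digital targets equal to an integer delay plus a constant on each band.

**Corollary 5.2** *Let $\varepsilon$ be adapted. Let $\mathcal E^*$ be the infimum of $\mathcal E$ over Hurwitz polynomials of degree $n\ge1$ whose roots satisfy (2), and assume $\mathcal E^*<\pi-2\varepsilon$. Polynomially many operations, as in Theorem 4.1, yield a Hurwitz $D$ of degree $n$ with $\mathcal E(D)\le\mathcal E^*+3\varepsilon$.*

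**Proof** A tolerance $w\le\pi$ is a mask of width $w$ for $\varphi_D$. Theorem 4.1 returns a solution whenever $w>\mathcal E^*+2\varepsilon$. Bisect on $w\in(0,\pi]$ down to an interval of length $\varepsilon$. ∎

## 6 Conclusion

For bounds at most $\pi$ apart, prescribing the numbers of poles, zeros and turns destroys the convexity of phase design. The problem still has polynomial arithmetic complexity, up to a margin $\varepsilon$.

The exponent in the bound is large and has not been optimized, and no numerical experiments are reported. Wider corridors and simultaneous magnitude constraints are not covered.

## A Proof of Lemma 3.1

**A product formula.** For monic $P_1$, let $\mathrm{Res}(P_1,P_2)$ be the product of $P_2$ over the roots of $P_1$. Let $Q_1,Q_2$ be complex polynomials of degree less than $d$, such that $V=Q_1P^\sim-Q_2P$ has no root in common with $P$. Since $V=Q_1(P^\sim+tQ_2)-Q_2(P+tQ_1)$,
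$$\mathrm{Res}(P+tQ_1,V)=\mathrm{Res}(P+tQ_1,Q_1)\,\mathrm{Res}(P+tQ_1,P^\sim+tQ_2).$$
Exchange the arguments in the first two resultants. The first is a constant times $\prod_{V(\sigma)=0}(P+tQ_1)(\sigma)$, and the second does not depend on $t$. Hence
$$\mathrm{Res}(P+tQ_1,P^\sim+tQ_2)=R(P)\prod_{V(\sigma)=0}\Big(1+t\frac{Q_1(\sigma)}{P(\sigma)}\Big).\tag{7}$$
Let $S(Q_1,Q_2)$ be the logarithmic derivative of the left side at $t=0$. It is a complex linear form on all pairs, and $S_1(Q)=S(Q,Q^\sim)$.

**Construction.** If $Q=0$, take $X=0$. Otherwise put $W=QP^\sim-Q^\sim P$. Since $P$ and $P^\sim$ are coprime, the map $Q\mapsto W$ is injective. By dimension, it is a bijection onto the odd real polynomials of degree less than $2d$.

Let $W_+$ be the monic factor of $W$ formed by its roots in the open right half plane. Choose real polynomials with $U_1P+U_2P^\sim=1$, and set
$$X=\frac{\big((U_1Q+U_2Q^\sim)W_+^\sim\big)\bmod W_+}{W_+^\sim}.$$

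It suffices to treat the case where $W$ has simple roots, none of them a root of $P$. Indeed, one can reach this case by perturbing $W$ among real odd polynomials of the same degree, keeping its imaginary roots on the axis. As the perturbation vanishes, $Q$, $W_+$, $X$ (uniformly on the axis), $Q^\sharp$ and all eigenvalues converge. The conclusions pass to the limit.

Let $\sigma_i$ be the roots of $W$. By (7), the eigenvalues of $Q$ are the numbers $\lambda_i=Q(\sigma_i)/P(\sigma_i)$, completed by zeros. We have $(Q,Q^\sim)=\lambda_i(P,P^\sim)$ at $\sigma_i$, so opposite roots have equal eigenvalues. On the axis, $\lambda_i$ is real. For $\mathrm{Re}\,\sigma_i>0$, we have $X(\sigma_i)=\lambda_i$. The maximum principle gives (i).

**Proof of (ii).** Put $g=-X-X^\sim$ and $h=XX^\sim$. The interpolation conditions give the partial fractions
$$g=\sum_i\frac{r_i}{s-\sigma_i},\qquad h=-\sum_i\frac{r_i\lambda_i}{s-\sigma_i},$$
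with $r_i=0$ for roots on the axis. Thus
$$(Q^\sharp,Q^{\sharp\sim})=\sum_ir_i\Big(\frac{Q-\lambda_iP}{s-\sigma_i},\ \frac{Q^\sim-\lambda_iP^\sim}{s-\sigma_i}\Big).$$
Each pair consists of polynomials of degree less than $d$, with $V=W/(s-\sigma_i)$. By (7),
$$S_1(Q^\sharp)=\sum_ir_i\sum_{i'\ne i}\frac{\lambda_{i'}-\lambda_i}{\sigma_{i'}-\sigma_i}=\sum_{i'}(h+\lambda_{i'}g)(\sigma_{i'}),$$
where the singularities in the last sum are removable. Therefore
$$S_1(Q^\sharp)+S_2(Q)=\sum_i\big[(X-\lambda_i)(X^\sim-\lambda_i)\big](\sigma_i).$$

A root on the axis contributes $|X(\sigma_i)-\lambda_i|^2$. A root on the right contributes the residue of $X'X^\sim$ at $\sigma_i$, and its opposite contributes the same amount. By the residue theorem and Parseval's formula, the residues on the right sum to
$$-\frac1{2\pi}\int_{\mathbf R}X'(j\omega)\overline{X(j\omega)}\,d\omega=\int_0^\infty t\,x(t)^2dt.$$
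This proves (5).

The last integral is the squared Hilbert–Schmidt norm of the Hankel operator with kernel $x(t+t')$. It is thus the sum of the squared Hankel singular values of $X$, of which there are at most $d$. The $H_\infty$ norm of a stable strictly proper system is at most twice the sum of its Hankel singular values [5]. Hence $M^2\le4d\int t\,x^2dt$, which gives (ii).

**Proof of (iii).** Let $\lambda^\sharp\ne0$ be an eigenvalue of $Q^\sharp$. Then $(Q^\sharp,Q^{\sharp\sim})=\lambda^\sharp(P,P^\sim)$ at some $\sigma$, and by symmetry we may take $\mathrm{Re}\,\sigma\ge0$. The polynomial $Q^\sharp P^\sim-Q^{\sharp\sim}P=gW$ vanishes at $\sigma$. As $W$ has simple roots, $\sigma$ is not a pole of $g$, nor therefore of $X^\sim$.

If $g(\sigma)=0$, then $\lambda^\sharp=h(\sigma)=-X(\sigma)^2$. Otherwise $\sigma=\sigma_i$ for some $i$, and $\lambda^\sharp=h(\sigma)+\lambda_ig(\sigma)$. This equals $-X(\sigma)^2$ off the axis and $|X(\sigma)|^2-2\lambda_i\mathrm{Re}X(\sigma)$ on it. ∎

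## B Proof of Theorem 3.1

Put $\eta=1/(500\nu^3)$ and $\gamma=(10\nu)^{-5}$. The *slope* of $\zeta\ne0$ is $\Psi'(\zeta)/\rho(\zeta)$.

Suppose that the slope is at least $\gamma$, and take $t=\gamma/(2\nu\rho)$ in (4). Since $|\log(1+\mu)-\mu|\le|\mu|^2$ for $|\mu|\le\frac12$, the gain is at least $\gamma^2/(4\nu)\ge(10\nu)^{-11}$. The segment stays in $\mathcal D$, and $G_c'\preceq2G_c$. So we look for a direction of slope at least $\gamma$.

For a fixed bound $c$, drop the index and write $\hat\Delta=G^{-1/2}\Delta G^{-1/2}$ for Gram matrices. For a Hankel matrix $Y$, write $\check Y=G^{1/2}YG^{1/2}$.

**Step 1: centring the Gram matrices.** Choose a Hankel $Y$ minimizing $\|I-\check Y\|_F$, and define $\Delta$ by $\hat\Delta=I-\check Y$. This $\Delta$ is orthogonal to all Hankel matrices, so it is a Gram matrix of zero. With $Q$ and the other blocks equal to zero, it defines a direction. Orthogonality gives $\mathrm{tr}\,\hat\Delta=\|\hat\Delta\|_F^2$, so the slope is at least $\|\hat\Delta\|_F$.

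We may therefore assume $\|I-\check Y\|_F\le\eta$ for every $c$. Then $Y$ is a positive definite Hankel matrix, so $Y=\int vv^Td\mathfrak m$ for a positive measure $\mathfrak m$ on $\mathbf R$. For $p=v^TGv$ and any $q=v^T\Delta v$,
$$\Big|\mathrm{tr}\,\hat\Delta-\int q\,d\mathfrak m\Big|\le\eta\|\hat\Delta\|_F,\qquad\int\frac{q^2}p\,d\mathfrak m\le\mathrm{tr}(\check Y\hat\Delta^2)\le(1+\eta)\,\mathrm{tr}\,\hat\Delta^2.\tag{8}$$
The second relation follows from the Cauchy–Schwarz bound $q^2/p\le|\hat\Delta G^{1/2}v|^2$.

**Step 2: lack of curvature gives an ascent direction.** Call $\zeta$ *flat* if $H(\zeta)<\rho^2/(64d^2)$, where $\rho=\rho(\zeta)$. We show that a flat direction yields one of slope at least $\eta$.

Apply Lemma 3.1 to its component $Q$. By (i), $H(\zeta)\ge\rho^2-4dM^2$. Flatness then gives
$$\rho^2<8dM^2,\qquad H(\zeta)<\frac{M^2}{8d},\qquad\kappa:=M^2+2M\rho\le7dM^2.$$

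Since $|q|\le\rho p$, relation (6) gives $|\mathcal L_cQ^\sharp|\le\kappa p$. Choose a Gram matrix $E\succeq0$ of $\mathcal L_cQ^\sharp+\kappa p$, and put $\Delta^\sharp=E-\kappa G$. Then
$$\mathrm{tr}\,\hat E\le2\,\mathrm{tr}(YE)\le4\kappa\,\mathrm{tr}\,\check Y\le6\kappa n_c,\qquad\|\hat\Delta^\sharp\|_F\le7\kappa n_c.$$
Together with (iii), this shows that $\zeta^\sharp=(Q^\sharp,(\Delta_c^\sharp))$ satisfies $\rho(\zeta^\sharp)\le6\nu\kappa\le42\nu dM^2$.

By (6) and (8),
$$\mathrm{tr}\,\hat\Delta^\sharp+\mathrm{tr}\,\hat\Delta^2\ge-\eta n_c(7\kappa+\rho^2)\ge-57\eta n_cdM^2.$$
Sum over $c$ and add (ii):
$$\Psi'(\zeta^\sharp)+H(\zeta)\ge\frac{M^2}{2d}-57\eta\nu dM^2\ge\frac{3M^2}{8d}.$$
Hence $\Psi'(\zeta^\sharp)>M^2/(4d)$. The slope of $\zeta^\sharp$ is at least $1/(168\nu d^2)\ge\eta$.

At a critical point no direction has positive slope. So the assumption of Step 1 holds and no direction is flat. This proves part (ii).

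**Step 3: the Newton direction.** If $H$ is not positive definite, linear algebra gives $\zeta\ne0$ with $H(\zeta)\le0$. This direction is flat, and Step 2 applies.

Otherwise let $\zeta$ be the Newton direction, and put $\delta^2=H(\zeta)=\Psi'(\zeta)$. Suppose first that $\delta>(10\nu)^{-4}$. Then either $\zeta$ is flat, or its slope is at least $\delta/(8\nu)\ge\gamma$.

Suppose now that $\delta\le(10\nu)^{-4}$. Every direction $\xi\ne0$ satisfies
$$|\Psi'(\xi)|\le\delta\sqrt{H(\xi)}\le\delta\sqrt\nu\,\rho(\xi)<\eta\rho(\xi).$$
By Step 2 no direction is flat, so $\rho\le8\nu\sqrt H$.

Put $r=1/(2048\nu^4)$. The ellipsoid $\{z+\xi:H(\xi)\le r^2\}$ lies in $\mathcal D$. On its boundary, expanding (4) to second order gives
$$\Psi(z+\xi)-\Psi(z)\le\delta r-\frac{r^2}2+\nu(8\nu r)^3=\delta r-\frac{r^2}4<0.$$
So the maximum of $\Psi$ on the ellipsoid is interior, and it is a critical point. ∎

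## C Proof of Theorem 3.2

Let $z=(P,(G_c))$ be critical, and suppose that $P^\circ$ fits the mask with $\deg P^\circ<d$. Let $\mathcal F$ be the set of regular $Q$ such that $\deg Q<d$, $Q(0)P(0)>0$, and $\varphi_Q$ lies between $\varphi_P$ and $\varphi_{P^\circ}$ at every frequency. It contains $P^\circ$ or $-P^\circ$.

Every $Q\in\mathcal F$ fits the mask, so the $\mathcal L_cQ$ have Gram matrices $\Delta_c\succeq0$. Criticality gives
$$S_1(Q)=-\sum_c\mathrm{tr}(G_c^{-1}\Delta_c)\le0.$$
We shall find $Q\in\mathcal F$ with $S_1(Q)>0$.

**Counting zeros.** Let $Q\in\mathcal F$ have degree $e$, and put $\psi=\varphi_Q-\varphi_P$. The band $\Omega_0$ forces $\psi(\infty)=0$, so $e\equiv d\pmod2$. The function $\psi$ is odd and analytic on the circle $\mathbf R\cup\{\infty\}$. The nonzero polynomial $W=QP^\sim-Q^\sim P$ satisfies
$$W(j\omega)=2j\,|P(j\omega)|\,|Q(j\omega)|\sin\psi(\omega).$$

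Let $Z$ be the number of zeros of $\psi$ on the circle, with multiplicity. It is even, because the zeros at $0$ and $\infty$ have odd order and the others come in pairs. The order at infinity is $Z_\infty=d+e-\deg W$. Hence $Z\le d+e$.

If $Z=d+e$, then every root of $W$ is a point $j\omega$ with $\psi(\omega)=0$. There $Q/P>0$, and (7) gives $S_1(Q)>0$.

Choose $Q\in\mathcal F$ with $Z$ maximal. The greatest common divisor of $Q$ and $Q^\sim$ is even and regular, so it has zero phase. Dividing by it, we may assume that $Q$ and $Q^\sim$ are coprime. It remains to exclude $Z\le d+e-2$.

**Creating another zero.** Suppose that $Z\le d+e-2$. Form the real odd polynomial whose roots are the points $j\omega$, for $\omega$ a finite zero of $\psi$, with the same multiplicities. Multiply it by a power of $1-s^2$ to obtain $V$ of degree $d+e-2-Z_\infty$.

Consider the map $T\mapsto TQ^\sim-T^\sim Q$ on real polynomials of degree at most $d-2$. Its kernel consists of the products of $Q$ with even polynomials, and has dimension $(d-e)/2$. Its rank is thus $(d+e-2)/2$, the dimension of the odd polynomials of degree at most $d+e-2$. So some $T$ is mapped to $V$.

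Put $Q_0=(1-s^2)^{(d-2-e)/2}Q$ and $f(\omega)=T(j\omega)/Q_0(j\omega)$. This function is analytic on the circle, and
$$\mathrm{Im}f=\frac{V(j\omega)}{2j\,|Q|\,|Q_0|}$$
has exactly the zeros of $\psi$, with the same multiplicities, infinity included. Change the sign of $T$ if necessary so that $\mathrm{Im}f/\psi<0$. Then add a multiple of $Q_0$ to $T$ so that $f(0)=-1$.

Let $t_*>0$ be the first value for which $1+tf$ vanishes somewhere, say at $\omega_*$. Since $f(\omega_*)$ is real, $\psi(\omega_*)=0$. For $0\le t<t_*$, the function $1+tf$ avoids $(-\infty,0]$. Thus $Q_t=Q_0+tT$ is regular, $Q_t(0)P(0)>0$, and
$$\varphi_{Q_t}-\varphi_P=(1-r_t)\psi,\qquad r_t=-\frac{\mathrm{Arg}(1+tf)}{\psi}\ge0.$$
The function $r_t$ is analytic on the circle, jointly continuous in $(t,\omega)$, and zero for $t=0$. Moreover,
$$r_t(\omega_*)=\frac{-t\,(\mathrm{Im}f/\psi)(\omega_*)}{1+tf(\omega_*)}\longrightarrow\infty\qquad(t\to t_*).$$
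So $\max r_t=1$ for some $t<t_*$. Then $Q_t\in\mathcal F$, and $(1-r_t)\psi$ has more zeros than $\psi$. This contradicts the choice of $Q$. ∎

## D Proof of Theorem 4.1

Assume that an $\varepsilon$-robust solution $P^*$ exists. We show that the algorithm returns a solution within a polynomial bound. This suffices: if a step fails, the bound is exceeded, or the output does not fit, the algorithm declares (ii). Fit is tested from the real roots of the polynomials (3) and the phase at one frequency per band.

Call a quantity *bounded* if it is at most $2^{\mathrm{poly}}$, for a fixed polynomial in $n,m,n_r,\log(1/\varepsilon)$. Call it *moderate* if its inverse is bounded too. We use three elementary facts.

* **(a)** A polynomial of degree at most $2e$ that is at least $a(1+u^2)^e$, with $a>0$, has a Gram matrix $G\succeq aI$. Indeed, $(1+u^2)^e$ has a diagonal Gram matrix with binomial entries.
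* **(b)** If a polynomial has bounded coefficients, its Gram matrices $G\succeq0$ are bounded. Indeed, its integral over $[0,1]$ pairs $G$ with the Hilbert matrix, whose least eigenvalue is $2^{-O(e)}$.
* **(c)** Let $K\ge2$. A root $\sigma$ contributes at most $2/K$ to the phase at frequencies $\omega\le|\sigma|/K$. At frequencies $\omega\ge K|\sigma|$, its contribution is within $2/K$ of its limit.

Add the band $\Omega_0$ with $\omega_h=8n/\varepsilon$ and $w=\pi/4$. By (c), $P^*$ has margin $\varepsilon$ there too. Let $\mathcal M(\tau)$ be this extended mask with every bound moved inward by $\tau$.

**Step 1: the LMI.** Form the maps $\mathcal L_c$ for $\mathcal M(3\varepsilon/4)$, with $d=n$ and $\varsigma=1$. Maximize $a\ge-1$ over polynomials $P_0$ of degree at most $n$ with coefficients in $[-1,1]$, and Gram matrices $G_c\succeq aI$ of $\mathcal L_cP_0$.

By (2), (3) and (a), a multiple of $P^*$ achieves a moderate positive value. By (b), the feasible set is bounded. The point $P_0=0$, $G_c=0$, $a=-\frac12$ is interior. An interior point method [11] therefore reaches a moderate positive value in polynomially many operations. The constraints on $\Omega_0$ then make the coefficient of $s^n$ in $P_0$ moderate in modulus.

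Replace $P_0$ by $P_0+y(1+s)^n$, with $y$ in a moderate interval small enough to keep each $\mathcal L_cP_0$ positive and the leading coefficient moderate. The Sylvester determinant of this polynomial and its conjugate has degree $2n$ in $y$, with leading coefficient $\pm2^{n^2}$. By finite differences, its modulus is moderate at one of $2n+1$ equally spaced values. For that value, all the sums $|\sigma+\sigma'|$ of roots of $P_0$ are moderate. So are the $|\mathrm{Re}\,\sigma|$.

**Step 2: correcting the turns.** There are integers $w_i$ such that $\varphi_{P_0}-w_i\pi$ satisfies the bounds of $\mathcal M(3\varepsilon/4)$ on $\Omega_i$. They all have the same parity, fixed by the sign of $P_0(0)$. On $\Omega_i$,
$$|\varphi_{P_0}-w_i\pi-\varphi_{P^*}|<\pi.$$
Hence $|w_i|\le n+1$, intersecting bands have equal $w_i$, and a band containing $0$ has $w_i=0$.

Consider a component of $[0,\infty)\setminus\bigcup\Omega_i$. It has length at least $\varepsilon$. Let $\omega_g$ be its midpoint, and $w_-,w_+$ the integers to its left and right, with $w_-=0$ if it contains $0$. Multiply $P_0$ by $|w_+-w_-|$ factors $s^2\pm ys+\omega_g^2$, with sign opposite to that of $w_+-w_-$.

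On the bands, the phase of such a factor is within $2y/\varepsilon$ of $0$ below $\omega_g$ and of $\pm\pi$ above. Choose $y>0$ moderate, below $\varepsilon/10$ and below all $|\mathrm{Re}\,\sigma|$ for roots of $P_0$, so that the total error is at most $\varepsilon/8$.

The resulting polynomial $P$, made monic, fits $\mathcal M(5\varepsilon/8)$. Its degree is $d_0\le n+4(m+1)(n+1)$. All sums $|\sigma+\sigma'|$ of its roots are moderate. For roots added in different gaps this follows from the imaginary parts, and for the other new pairs from the real parts. By (3) and (a), we obtain a point of $\mathcal D$ for $\mathcal M(\varepsilon/2)$ with $\Psi\ge-\mathrm{poly}$.

**Step 3: ascent.** Put
$$\iota=\frac{\varepsilon}{2d_0},\qquad K=\frac{24d_0(d_0+n_r)}{\varepsilon},\qquad R_0=\omega_hK^{2d_0}.$$
The current mask is $\mathcal M(\tau)$, initially with $\tau=\varepsilon/2$. While $d>n$ and all roots of $P$ have modulus at most $R_0$, apply Theorem 3.1. As $P^*$ fits $\mathcal M(\tau)$, Theorem 3.2 excludes a critical point. So each call increases $\Psi$ by an inverse polynomial amount.

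Before each call, $P$ has bounded coefficients. By (b), the $G_c$ are bounded and $\Psi\le\mathrm{poly}$. After the call, $G_c'\preceq2G_c$. The two constraints of $\Omega_0$ then show that the new $P$ has bounded coefficients too. These bounds do not depend on the number of calls.

**Step 4: deleting large roots.** Suppose that some root has modulus greater than $R_0$. One of the $d_0$ annuli $\omega_hK^{2i}<|s|\le\omega_hK^{2i+2}$, $0\le i<d_0$, then contains no root. Let $r$ be its inner radius. Write $P=P_1P_2$ with monic factors, where $P_1$ has the roots of modulus at most $r$.

By (c), $|\varphi_P-\varphi_{P_1}|\le2d/K$ for $\omega\le Kr$. Beyond $Kr$, the difference between $\varphi_{P_1}$ and any bound varies by at most $4(d+n_r)/K$. Any band reaching beyond $Kr$ contains $Kr$. Since $6(d+n_r)/K\le\iota/2$, the polynomial $P_1$ fits $\mathcal M(\tau-\iota)$ with margin $\iota/2$.

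In particular $P_1$ fits on $\Omega_0$, so $P_2$ has type $(b,b)$ with $b\ge1$. There are thus at most $d_0/2$ deletions, and $\tau$ stays positive.

If $\deg P_1>n$, we must restart the ascent from $P_1$, with the mask $\mathcal M(\tau-\iota)$, and bound the loss in $\Psi$. The ratio $|R(P)/R(P_1)|$ is a product of at most $d^2$ bounded factors, so it is bounded.

For a bound $c$, let $p$ be the old constraint polynomial of $P$, with Gram matrix $G$. Let $p_1$ be the new constraint polynomial of $P_1$. By (3) and the margin $\iota/2$,
$$p\le C(1+u^2)^{2b}p_1$$
with $C$ moderate. Let $v_1$ be the shorter monomial vector. Define $T$ by $T^Tv=(1+u^2)^bv_1$, and put $E=(T^TG^{-1}T)^{-1}$.

Since $G\succeq TET^T$, the polynomial $p_1-v_1^TEv_1/C$ is nonnegative. Adding a positive semidefinite Gram matrix of it to $E/C$ gives a Gram matrix $G_1\succeq E/C$ of $p_1$. Eigenvalue interlacing gives
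$$\det E\ge\frac{\det G}{\det(T^TT)\,\|G\|^{2b}}.$$
The denominator is bounded. So each deletion lowers $\Psi$ by at most a fixed polynomial amount.

**Termination.** The barrier starts above $-\mathrm{poly}$, is below $\mathrm{poly}$ before each call, and loses a polynomial amount in total through deletions. The number of calls in Step 3 is therefore polynomial.

The algorithm ends with a polynomial of degree at most $n$ that fits the extended mask. Its type is $(k-b,l-b)$ for some $b\ge0$. Multiplying by $(1-s^2)^b$ leaves the phase unchanged and gives type $(k,l)$. Splitting the roots by half plane gives $N$ and $D$. ∎
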